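# Midpoint Mixup Provably Extracts One Bit per Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Midpoint Mixup trains a classifier on averages of pairs of examples and their labels. On multi-view data with $k$ classes, a linear model with one feature per class is known to fit every such average optimally in the scaling limit. We ask how well a model can do with only $r$ features. For empirical risk minimization, one feature already allows vanishing loss. In contrast, we prove that on every dataset, the Midpoint Mixup cross-entropy of a linear head on $r$ features is at least the label entropy minus $r$ bits, with no assumption on norms or margins. On balanced multi-view data, the optimal loss is $\max(\log_2 k-r,0)$ bits up to an additive $2.6$, for all $k$ and $r$. The same law, with a different additive constant, holds for pooled convolutional networks with $r$ channels on noisy multi-view data. For an arbitrary distribution of the mixing weight $\lambda$, we show that each feature is worth $\frac12\log(1/\tau)$ nats up to a universal additive constant, where $\tau=2\,\mathbb E[\lambda(1-\lambda)]$.

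## 1 Introduction

Data augmentation affects which features a model learns. Mixup (Zhang et al., 2018), which trains on convex combinations of examples and their labels, is a well-studied instance, and several works attribute its benefits to learning more features than empirical risk minimization (ERM).

Chidambaram et al. (2023) made this argument for *Midpoint Mixup*, in which the mixing weight is always $1/2$. Their analysis begins with a property they call pointwise optimality: on simple multi-view data, a linear model can approach the best possible prediction on all mixed points at once. Their model devotes a separate direction to each of the $k$ classes.

This leaves open how many directions the loss actually demands, and how much is lost with too few. In this paper, we determine the whole tradeoff between the Midpoint Mixup loss and the number of features, up to an additive constant. We then find how the tradeoff depends on the mixing distribution.

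### 1.1 Main Contributions

Our first main result (Theorem 3.2) shows that $r$ features can lower the Midpoint Mixup loss by at most $r$ bits from the label entropy, and that this rate is attained on multi-view data. In particular, pointwise optimality takes $\log_2k+O(1)$ features. The lower bound holds for every dataset and every choice of weights, so it applies to any training algorithm.

Our second main result (Theorem 4.1) covers all mixing distributions. The argument for the midpoint extends to show that a feature is worth at most $\log(1/\tau)$. Although this is exact at the midpoint, it is off by a factor of two for weak mixing. We prove that the correct value is $\frac12\log(1/\tau)+O(1)$, uniformly in the dimension and the mixing distribution.

Finally, Theorem 4.4 carries the one-bit law over to input mixing in nonlinear convolutional networks on noisy multi-view data. ERM needs only one channel in the same setting.

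### 1.2 Related Work

**Mixup.** Chidambaram et al. (2023) and Zou et al. (2023) separate Mixup from ERM in multi-view settings based on Allen-Zhu & Li (2023). They study which input features are detected, whereas we study the dimension of the learned representation. Verma et al. (2019) show that $k-1$ hidden dimensions suffice to minimize the Manifold Mixup loss, using a head whose output probabilities are linear. Chidambaram & Ge (2025) bound the Mixup loss from below in terms of output variance. Neither result bounds the loss from below in terms of dimension.

**Embedding Dimension.** Weller et al. (2025) prove dimension lower bounds for retrieval under a margin assumption. Wang et al. (2026) show that four dimensions suffice to retrieve every pair among $k$ items when queries are unconstrained. When the query must be the midpoint of the pair, they give an $O(\log k)$ construction and a constant lower bound. These results require success on every query, while ours concern the average cross-entropy at every level of the loss.

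**Convex Geometry.** Danzer & Grünbaum (1962) proved that a pairwise antipodal set in $\mathbb R^r$ has at most $2^r$ points, by packing its convex hull with half-size copies. That argument already gives a logarithmic lower bound when *every* midpoint must be fit. Our one-bit bound is an entropic counterpart for the average loss, and the matching construction uses the acute sets of Gerencsér & Harangi (2019).

The factor $\frac12$ in Theorem 4.1 parallels the exponent in polytope approximation (Dudley, 1974; Naszódi et al., 2020; Arya et al., 2023). From that literature we borrow nearest-point maps and the idea of pairing a local symmetric body with its polar. We also use Minty's (1962) parametrization of a monotone graph and Milman's (1986) ellipsoids.

## 2 Background on Mixup

We write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm. For a dataset $\mathcal X=\{(x_i,y_i)\}_{i\in[N]}$ with labels in $[k]$, let $\pi_y$ be the frequency of class $y$ and let $H=-\sum_y\pi_y\log\pi_y$. We call $\mathcal X$ *balanced* if $H=\log k$.

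**Definition 2.1 ($r$-Feature Model).** For $r\ge1$, an $r$-feature model $g$ consists of an encoder $f:\mathbb R^d\to\mathbb R^r$ and a head $(w_y,b_y)_{y\in[k]}$, with logits $g^y(x)=\langle w_y,f(x)\rangle+b_y$. We call $g$ *linear* if $f$ is linear.

The cross-entropy of the head at $z\in\mathbb R^r$ is the nonnegative convex function
$$\ell_y(z)=\psi(z)-\langle w_y,z\rangle-b_y,\qquad \psi(z)=\log\sum_{s\in[k]}e^{\langle w_s,z\rangle+b_s}.$$
Given a distribution $\mathcal D_\lambda$ on $[0,1]$, put $z_{i,j}=\lambda f(x_i)+(1-\lambda)f(x_j)$ and define
$$J_M(g,\mathcal X,\mathcal D_\lambda)=\frac1{N^2}\sum_{i,j\in[N]}\mathbb E_\lambda\big[\lambda\ell_{y_i}(z_{i,j})+(1-\lambda)\ell_{y_j}(z_{i,j})\big].$$
The Midpoint Mixup loss $J_{MM}(g,\mathcal X)$ is the case $\lambda\equiv1/2$.

For linear $f$, this is the usual Mixup loss of a classifier whose weight matrix has rank at most $r$. For general $f$, it is the Manifold Mixup loss at the last hidden layer of an arbitrary network.

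We measure the strength of mixing by
$$\tau=2\,\mathbb E[\lambda(1-\lambda)].$$
Thus $\tau=0$ for ERM, $\tau=1/2$ for Midpoint Mixup, and $1/\tau=2+1/\alpha$ for $\mathrm{Beta}(\alpha,\alpha)$.

## 3 Counting Features for Midpoint Mixup: The Linear Regime

Our constructions use the setting of Chidambaram et al. (2023, Definition 3.1).

**Definition 3.1 (Simple Multi-View Data).** Let $\{v_{y,1},v_{y,2}\}_{y\in[k]}$ be orthonormal. A dataset is *simple multi-view* if every point has the form $x_i=\beta_iv_{y_i,1}+(1-\beta_i)v_{y_i,2}$ with $\beta_i\in[0.1,0.9]$.

For any codewords $c_1,\dots,c_k\in\mathbb R^r$, a linear encoder with $f(v_{y,1})=f(v_{y,2})=c_y$ sends all of class $y$ to $c_y$. This is the only property of the data that our upper bounds use. With unrestricted encoders, they therefore hold for every dataset with distinct inputs.

We will often use the *distance head* $w_y=2\gamma c_y$, $b_y=-\gamma|c_y|^2$, whose softmax is proportional to $e^{-\gamma|z-c_y|^2}$. Taking $c_y=y\in\mathbb R$ and $\gamma\to\infty$ sends the ERM loss to zero with one feature, for any $k$. Midpoint Mixup behaves very differently.

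**Theorem 3.2 (One Bit per Feature).** For all $k\ge2$ and $r\ge1$, the following hold.

1. (Lower bound): Every $r$-feature model on every dataset satisfies
$$J_{MM}(g,\mathcal X)\ge H-r\log2.$$
2. (Tightness): On simple multi-view data, the infimum over linear $r$-feature models satisfies
$$\inf_gJ_{MM}(g,\mathcal X)\le(\log k-r\log2)_++\log6.$$
3. (Pointwise optimality): If $k\le2^{r-1}+1$, this infimum equals $(1-\sum_y\pi_y^2)\log2$, the smallest value possible for any model.

**Proof Sketch.** Let $X$ be the feature vector of a random example. By convexity, the loss cannot increase if we replace its mixing partner by noise $A$ that is less spread out than $X$, in the sense of convex order. We choose such an $A$ with nearly maximal differential entropy. The midpoint $(X+A)/2$ is also less spread out than $X$, so its entropy is essentially at most $h(A)$. Given $X$, its entropy is $h(A)-r\log2$. Hence it carries at most $r$ bits about the label.

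For the upper bound, we take codewords forming only acute triangles. The two codewords nearest to any midpoint are then its endpoints.

On balanced simple multi-view data, pointwise optimality thus requires $r>\log_2k-1$, and it is possible once $r\ge\log_2(k-1)+1$. The construction sends the logits to infinity, but the rate of one bit does not depend on this.

**Proposition 3.3 (Moderate Logits Suffice).** For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $k$ and $r$ and all simple multi-view data, some linear $r$-feature model has logits of magnitude at most $C_\epsilon r$ on every mixed point and satisfies
$$J_{MM}(g,\mathcal X)\le(\log k-r\log2)_++\epsilon r+C_\epsilon.$$

**Proof Sketch.** We concatenate codewords from one acute set of large but fixed dimension.

**Remark 3.4.** The lower bound cannot be evaded by adding many negligible features. Cross-entropy is $2$-Lipschitz in the sup norm of the logits. So if a model's logits on $\mathcal X$ are within average sup-norm distance $\eta$ of those of an $r$-feature model, its loss is at least $H-r\log2-2\eta$.

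## 4 General Mixing Distributions and Convolutional Networks

### 4.1 General Mixing Distributions

Up to a universal constant per feature, the optimal loss depends on the mixing distribution only through $\tau$.

**Theorem 4.1.** There is a universal constant $C$ such that the following hold for all $k\ge2$, all $r\ge1$, and every $\mathcal D_\lambda$ with $\tau>0$.

1. (Lower bound): Every $r$-feature model on every dataset satisfies
$$J_M(g,\mathcal X,\mathcal D_\lambda)\ge H-r\min\Big\{\log\frac1\tau,\ \frac12\log\frac1\tau+C\Big\}.$$
2. (Tightness): On simple multi-view data, some linear $r$-feature model satisfies
$$J_M(g,\mathcal X,\mathcal D_\lambda)\le\Big(\log k-\frac r2\log\frac1\tau\Big)_++3r.$$
For fixed $r$ and $\tau$, the term $3r$ can be replaced by $o(1)$ as $k\to\infty$.

**Proof Sketch.** The main step shows that if the midpoint loss exceeds $H$ by about $T\ge r$, then the loss at any mixing weight, including the ERM loss, is at least $H-\frac r2\log(T/r)-O(r)$.

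To see this, we reveal $O(r)$ nats of side information. This locates the feature vector within a symmetric convex body, and the weight vector of its label within $T$ times the polar body. After a change of basis and $O(r)$ further nats, both are known to Euclidean accuracy $O(\sqrt T)$. Their sum, observed through unit Gaussian noise, then carries only $\frac r2\log(T/r)+O(r)$ nats, yet it suffices to predict the label almost as well as the model does.

Finally, the Mixup loss charges about $\tau T$ for a poor midpoint loss, so the best choice of $T$ is of order $r/\tau$. The upper bound is a Gaussian random coding argument in the style of Shannon.

For example, fix $\theta\in(0,1)$ and consider reaching loss $\theta\log k$ on balanced simple multi-view data as $k\to\infty$. Midpoint Mixup needs $(1-\theta)\log_2k+O(1)$ features. If $\alpha\to0$ with $\log(1/\alpha)=o(\log k)$, then $\mathrm{Beta}(\alpha,\alpha)$ Mixup needs
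$$(2+o(1))(1-\theta)\frac{\log k}{\log(1/\alpha)}$$
features. Both counts are also sufficient.

### 4.2 Convolutional Networks on General Multi-View Data

We now mix the inputs of a nonlinear network. We use the distribution of Chidambaram et al. (2023, Definition 4.1), with the choices left open there made at random.

**Definition 4.2 (Multi-View Patch Data).** Fix positive integers $P,C_P,Q$ with $4C_P\le P$ and $2Q<k$, and positive numbers with $\delta_3\le\delta_4<\delta_1/2\le\delta_2/4$. A sample $(x,y)\sim\mathcal D$ has $P$ patches and is generated as follows, with fresh randomness at each step.

1. Draw $y$ uniformly from $[k]$.
2. Draw $\beta_1,\dots,\beta_{C_P}$ from a law on $[\delta_1,\delta_2-\delta_1]$, which may depend on $y$. Place the *signal patches* $\beta_pv_{y,1}$ and $(\delta_2-\beta_p)v_{y,2}$ at $2C_P$ distinct uniformly random positions.
3. Draw a uniform $Q$-subset $\Sigma\subset[k]\setminus\{y\}$. Set every remaining patch to $\xi=\sum_{s\in\Sigma}\sum_{j\in[2]}\zeta_{s,j}v_{s,j}$, where the $\zeta_{s,j}$ are i.i.d. from a fixed law on $[\delta_3,\delta_4]$.

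**Definition 4.3 ($r$-Channel Network).** An $r$-channel network has logits
$$g^y(x)=\Big\langle w_y,\sum_{p\in[P]}F(x^{(p)})\Big\rangle+b_y,$$
where $F:\mathbb R^d\to\mathbb R^r$ is any continuous function.

The map $F$ may have any depth and any internal width. The two-layer network of Chidambaram et al. (2023), with $m$ neurons per class, is an example with $r=km$. We write $J_{MM}(g,\mathcal D)$ for the expected cross-entropy of $g((x+x')/2)$ against the averaged labels of two independent samples.

**Theorem 4.4.** Let $\delta=4C_P^2/P+2Q/k$. The infimum over $r$-channel networks satisfies
$$(1-\delta)\big(\log(k-2Q)-r\log2\big)_+\le\inf_gJ_{MM}(g,\mathcal D)\le(\log k-r\log2)_++\log12.$$
In contrast, the infimum of the ERM loss on $\mathcal D$ is zero for $r=1$.

**Proof Sketch.** The signal patches of two samples rarely overlap. When they do not, averaging over the noise turns the pooled vector into the midpoint of two codewords, and Theorem 3.2 applies. For the upper bound, a threshold removes the noise.

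In the regime $P=\Theta(k^2)$ and $C_P,Q=\Theta(1)$ of Chidambaram et al. (2023), the two bounds differ by at most $\log12+o(1)$.

## 5 Conclusion

We have shown that a feature is worth one bit under Midpoint Mixup and $\frac12\log(1/\tau)+O(1)$ nats under general Mixup, while under ERM its worth is unbounded. Small Mixup loss therefore forces a number of independent features that grows with the number of classes.

Two questions remain. We do not know the exact value of a feature away from the midpoint. For uniform mixing, our bounds place it between $\frac12\log3$ and $\log3$. Also, our upper bounds are existence results, and we do not show that gradient descent finds them.

## A Supporting Lemmas and Calculations

### A.1 Results from Convex Geometry

Beyond standard entropy inequalities, we use two published results.

**Proposition A.1 (Gerencsér & Harangi, 2019).** For every $r\ge1$ there is a set of $2^{r-1}+1$ points in $\mathbb R^r$ such that $\langle a-a'',a'-a''\rangle>0$ for any three distinct members $a,a',a''$.

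**Proposition A.2 (Milman, 1986; see Pisier, 1989, Chapter 7).** There is a universal constant $c_0$ such that every origin-symmetric convex body $K\subset\mathbb R^r$ admits an invertible linear map $B$ for which both $BK$ and its polar $B^{-\top}K^\circ$ can be covered by at most $e^{c_0r}$ Euclidean unit balls.

### A.2 Entropy Calculations

Fix a model and a dataset. Let $(X,Y)=(f(x_i),y_i)$ for a uniform $i\in[N]$, and let $X'$ be an independent copy of $X$. For a random vector $Z$ defined jointly with $Y$, and for $t\in[0,1]$, write
$$L(Z)=\mathbb E\,\ell_Y(Z),\qquad M(t)=L\big((1-t)X+tX'\big).$$
The function $M$ is convex. Exchanging $i$ and $j$ in the second term of the Mixup loss gives
$$J_M=\mathbb E_\lambda\big[\lambda M(1-\lambda)+(1-\lambda)M(\lambda)\big],\qquad J_{MM}=M(1/2).\tag{A.1}$$
We use $h$ for differential entropy and $I$ for mutual information. Since cross-entropy is at least conditional entropy,
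$$L(Z)\ge H-I(Y;\Xi)\quad\text{whenever $Z$ is a function of $\Xi$}.\tag{A.2}$$

In proving lower bounds, we restrict the head to the affine hull of the support of $X$ and put the origin at $\mathbb EX$. The logits stay affine, and the bounds only improve when the dimension decreases. If the hull is a point, (A.2) gives $J_M\ge H$. We may therefore assume that $\mathbb EX=0$ and that $\mathrm{Cov}(X)$ is invertible.

Let $\mathcal C$ be the class of random vectors below $X$ in convex order. That is, $A\in\mathcal C$ if $\mathbb E\varphi(A)\le\mathbb E\varphi(X)$ for every convex $\varphi:\mathbb R^r\to\mathbb R$. It contains $X$ and the constant $0$.

**Lemma A.3.** The class $\mathcal C$ has the following properties.

1. Its members lie almost surely in the convex hull of the support of $X$.
2. It is closed under convex combinations of random vectors, however they are coupled.
3. If $A\in\mathcal C$ is independent of $(X,Y)$, then $L((1-t)X+tA)\le M(t)$.
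4. The supremum $h^*$ of $h(A)$ over members with a density is a finite real number.

*Proof.* For item 1, take $\varphi$ to be the distance to the hull. Item 2 is the convexity of $\varphi$. For item 3, condition on $(X,Y)$ and take $\varphi(a)=\ell_Y((1-t)X+ta)$.

Item 1 gives $h^*<\infty$. For $a$ in a sufficiently small ball about $0$, the weight $\omega_a=1+\langle\mathrm{Cov}(X)^{-1}a,X\rangle$ is nonnegative, with $\mathbb E\omega_a=1$ and $\mathbb E[\omega_aX]=a$. Hence $\varphi(a)\le\mathbb E[\omega_a\varphi(X)]$. Averaging over $a$ shows that the uniform law on this ball belongs to $\mathcal C$, so $h^*>-\infty$. $\square$

**Lemma A.4.** For $t\in(0,1]$, we have $M(t)\ge H-r\log(1/t)$.

*Proof.* Take $A\in\mathcal C$ independent of $(X,Y)$ with $h(A)\ge h^*-\epsilon$, and put $U=(1-t)X+tA$. Then $U\in\mathcal C$, so
$$I(Y;U)\le I(X;U)=h(U)-h(tA)\le h^*-h(A)+r\log\frac1t\le\epsilon+r\log\frac1t.$$
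By Lemma A.3 and (A.2), $M(t)\ge L(U)\ge H-I(Y;U)$. Let $\epsilon\to0$. $\square$

## B Proofs of Main Results

### B.1 Proof of Theorem 3.2

Item 1 is Lemma A.4 at $t=1/2$.

For item 2, choose the codewords $c_y$ from the set in Proposition A.1, using each point at most $n=\lceil k/(2^{r-1}+1)\rceil$ times, and use the distance head. If $z=(c_y+c_s)/2$ and $c_u\notin\{c_y,c_s\}$, then
$$|z-c_u|^2-|z-c_y|^2=\langle c_y-c_u,c_s-c_u\rangle>0.\tag{B.1}$$
This includes the case $c_y=c_s$. Also $|z-c_y|=|z-c_s|$. As $\gamma\to\infty$, the softmax at $z$ therefore tends to the uniform law on the classes with codeword $c_y$ or $c_s$. The limiting loss is at most $\log(2n)$, and item 2 follows from
$$n\le\lceil2k/2^r\rceil\le3\max(1,k/2^r).$$

If $n=1$, the limiting loss is $\log2$ on pairs with different labels and $0$ on the others. No prediction does better on either kind of pair, which proves item 3. $\square$

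### B.2 Proof of Theorem 4.1

Jensen's inequality in (A.1) gives $J_M\ge M(\tau)$, so Lemma A.4 yields $J_M\ge H-r\log(1/\tau)$.

The rest of the proof has three parts. Part I locates the feature vector and the weight vector $W=w_Y$ using little information. Part II deduces the second lower bound, and Part III proves tightness.

**Part I.** Define
$$T=M(1/2)-H+4r.$$
Lemma A.4 gives $T\ge3r$. Take i.i.d. $A_1,A_2\in\mathcal C$, independent of $(X,Y)$, with $h(A_1)\ge h^*-0.1$, and set
$$U=\frac X2+\frac{A_1+A_2}4,\qquad\Delta=\frac{A_1-A_2}4,\qquad Z=X+\Delta.$$

**Claim B.1.** We have $I(Y;U,Z)\le3r$.

*Proof of Claim B.1.* Both $U$ and $(U+Z)/2=(3X+A_1)/4$ belong to $\mathcal C$. Hence
$$h(U,U+Z)\le2h^*+r\log2.$$
Given $X$, this pair is a translate of $((A_1+A_2)/4,A_1/2)$, whose entropy is $2h(A_1)-r\log8$. Therefore
$$I(Y;U,Z)\le I(X;U,Z)\le r\log16+0.2\le3r.\qquad\blacksquare$$

Note that $U+\Delta=(X+A_1)/2$ and $U-\Delta=(X+A_2)/2$. Lemma A.3, Claim B.1 and (A.2) now give
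$$L(U\pm\Delta)\le M(1/2),\qquad M(1/2)-T\le L(U)\le M(1/2).\tag{B.2}$$

For $u,v\in\mathbb R^r$, define
$$\rho_u(v)=\frac{\psi(u+v)+\psi(u-v)}2-\psi(u).$$
This is an even, nonnegative, convex function of $v$ that vanishes at $0$. It is unchanged if $\psi$ is replaced by any $\ell_y$. With $R=\max|X|$, the set
$$K_u=\{v:|v|\le R,\ \rho_u(v)\le T\}$$
is an origin-symmetric convex body. Let $\|\cdot\|_u$ be the norm with unit ball $K_u$, and let $\|\cdot\|_u^*$ be its dual.

**Claim B.2.** We have $\mathbb E\|\Delta\|_U\le2$.

*Proof of Claim B.2.* Since $|\Delta|\le R$, convexity of $\rho_U$ gives $\|\Delta\|_U\le1+\rho_U(\Delta)/T$. By (B.2),
$$\mathbb E\rho_U(\Delta)=\tfrac12L(U+\Delta)+\tfrac12L(U-\Delta)-L(U)\le T.\qquad\blacksquare$$

We next show that a large gradient would allow a better prediction than the available information permits.

**Claim B.3.** The gradient $G=\nabla\ell_Y(U)=\nabla\psi(U)-W$ satisfies $\mathbb E\|G\|_U^*\le5T$.

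*Proof of Claim B.3.* Let $V$ be the lexicographically first point of $K_U$ with $\langle G,V\rangle=-\|G\|_U^*$. It is a function of $(U,Y)$. Convexity gives $\ell_Y(U-V)\ge\ell_Y(U)+\|G\|_U^*$. Since $\rho_U(V)\le T$, it follows that
$$L(U+V)\le L(U)+2T-\mathbb E\|G\|_U^*.$$
Conditionally on everything so far, draw $V'$ uniformly from $K_U$. By symmetry of $K_U$,
$$L(U+V')=L(U)+\mathbb E\rho_U(V')\le L(U)+T.$$
Put $V''=(V+V')/2$. Given $U$, it lies in $K_U$. Given $(U,Y)$, it is uniform on a translate of $K_U/2$. Thus $I(Y;V''\mid U)\le r\log2$, and Claim B.1 gives $I(Y;U,V'')\le4r$. By (A.2) and convexity,
$$H-4r\le L(U+V'')\le L(U)+\tfrac32T-\tfrac12\mathbb E\|G\|_U^*.$$
The claim follows because $L(U)\le M(1/2)=H-4r+T$. $\blacksquare$

**Part II.** Apply Proposition A.2 to each $K_u$, obtaining a map $B_u$ and two covers. These can be chosen measurably. Indeed, $K_u$ varies continuously with $u$, so $\frac12K_{u_0}\subset K_u\subset2K_{u_0}$ for $u$ near $u_0$. Since $5^r$ unit balls cover a ball of radius $2$, increasing $c_0$ by $\log5$ lets us keep the map and covers constant on the cells of a countable Borel partition. Set $C=2c_0+11$.

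**Claim B.4.** For every $t\in[0,1]$,
$$H-M(t)\le\frac r2\log\frac Tr+Cr.$$

*Proof of Claim B.4.* Put
$$X_t=(1-t)X,\qquad\Pi=\sqrt T\,B_U,\qquad S=\Pi X_t+\Pi^{-\top}W.$$
Let $n$ be the least positive integer with $\|\Delta\|_U\le n$ and $\|G\|_U^*\le nT$. Claims B.2 and B.3 give $\mathbb En\le8$. By comparison with a geometric law, the entropy of $n$ is at most $\log(8e)\le4r$.

Since $X=Z-\Delta$ and $W=\nabla\psi(U)-G$, we have
$$S=\big[(1-t)\Pi Z+\Pi^{-\top}\nabla\psi(U)\big]-(1-t)\Pi\Delta-\Pi^{-\top}G.$$
The bracket is a function of $(U,Z)$, while
$$(1-t)\Pi\Delta\in n\sqrt T\,B_UK_U,\qquad\Pi^{-\top}G\in n\sqrt T\,B_U^{-\top}K_U^\circ.$$
Scale both covers by $n\sqrt T$. Let $\iota$ record, for each of these two vectors, the index of the first ball in its cover that contains it. Then $\iota$ takes at most $e^{2c_0r}$ values. The side information $\Xi=(U,Z,n,\iota)$ determines $S$ to Euclidean accuracy $2n\sqrt T$, and
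$$I(Y;\Xi)\le(7+2c_0)r.\tag{B.3}$$

Let $\Gamma\sim\mathcal N(0,\mathrm I_r)$ be independent of everything else. Gaussians maximize entropy under a second moment bound, so
$$
\begin{aligned}
I(Y;S+\Gamma\mid\Xi)&\le h(S+\Gamma\mid\Xi)-h(\Gamma)\le\mathbb E\Big[\frac r2\log\Big(1+\frac{4n^2T}r\Big)\Big]\\
&\le\frac r2\log\frac{5T}r+r\log\mathbb En\le\frac r2\log\frac Tr+3r.
\end{aligned}\tag{B.4}
$$

We now make a prediction from $(\Xi,S+\Gamma)$. Let $\hat z$ be the unique minimizer of the strongly convex function
$$z\mapsto\psi(z)+\tfrac12|\Pi z-(S+\Gamma)|^2.$$
Expanding the square shows that, up to terms not involving $z$, this function equals
$$\ell_Y(z)+\tfrac12|\Pi(z-X_t)-\Gamma|^2.$$
Comparing its values at $\hat z$ and $X_t$ gives $\ell_Y(\hat z)\le\ell_Y(X_t)+|\Gamma|^2/2$. Lemma A.3 with $A=0$ then yields $L(\hat z)\le M(t)+r/2$. On the other hand, (A.2), (B.3) and (B.4) give
$$L(\hat z)\ge H-\frac r2\log\frac Tr-(10+2c_0)r.$$
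Together these prove the claim. $\blacksquare$

To finish the lower bound, let $\mu=\min(\lambda,1-\lambda)$ and $q=2\,\mathbb E\mu$, so that $\tau\le q\le1$. Convexity gives $M(1-\mu)\ge2M(1/2)-M(\mu)$. By (A.1),
$$J_M=\mathbb E\big[(1-\mu)M(\mu)+\mu M(1-\mu)\big]\ge\mathbb E\big[(1-2\mu)M(\mu)\big]+qM(1/2).$$
Using Claim B.4, the definition of $T$, and the facts $T\ge r$ and $C\ge4$, we obtain
$$
\begin{aligned}
H-J_M&\le(1-q)\Big(\frac r2\log\frac Tr+Cr\Big)+q(4r-T)\\
&\le Cr+\frac r2\log\frac Tr-\tau T\ \le\ Cr+\frac r2\log\frac1\tau.
\end{aligned}
$$
The last step is the inequality $\frac12\log x\le x$ at $x=\tau T/r$.

**Part III.** Draw $c_1,\dots,c_k$ independently from $\mathcal N(0,\mathrm I_r)$. The density of $\mathcal N(z,\tau\mathrm I_r)$ with respect to this law is
$$p(c,z)=\tau^{-r/2}\exp\Big(\frac{|c|^2}2-\frac{|c-z|^2}{2\tau}\Big).$$
The head $w_u=c_u/\tau$, $b_u=-(1/\tau-1)|c_u|^2/2$ has softmax proportional to $p(c_u,z)$.

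Fix labels $y,s$, possibly equal, and let $z=\lambda c_y+(1-\lambda)c_s$. The quantity
$$\lambda|c_y-z|^2+(1-\lambda)|c_s-z|^2=\lambda(1-\lambda)|c_y-c_s|^2$$
has mean at most $\tau r$. Therefore
$$\mathbb E\big[\lambda\log p(c_y,z)+(1-\lambda)\log p(c_s,z)\big]\ge\frac r2\log\frac1\tau.$$
For $u\notin\{y,s\}$, we have $\mathbb E[p(c_u,z)\mid c_y,c_s,\lambda]=1$. For $u\in\{y,s\}$, we have $p(c_u,z)\le\tau^{-r/2}e^\chi$, where $\chi=(|c_y|^2+|c_s|^2)/2$ has mean $r$. By Jensen's inequality over the other codewords, the expected loss on this pair is at most
$$\mathbb E\log\big(k\tau^{r/2}+2e^\chi\big)\le\log\big(k\tau^{r/2}+2\big)+r\le\big(\log(k\tau^{r/2})\big)_++3r.$$
For fixed $r$ and $\tau$, dominated convergence shows that the left side is $\log(k\tau^{r/2})+o(1)$. This is uniform over pairs, since $\chi$ has only two possible laws. Averaging over pairs, some choice of codewords attains the required bound. $\square$

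### B.3 Proof of Theorem 4.4

**Part I.** We first prove the lower bound. Draw two independent samples, marking the second by primes. Let $E$ be the event that their signal positions are disjoint, $y\notin\Sigma'$, and $y'\notin\Sigma$. A union bound gives $\mathbb P(E)\ge1-\delta$.

Condition on $E$ and on $\Lambda=\Sigma\cup\Sigma'$. The tuple $(y,y',\Sigma,\Sigma')$ is then uniform subject to $\Sigma\cup\Sigma'=\Lambda$ and $y,y'\notin\Lambda$. Hence $y$ and $y'$ are i.i.d. uniform on $[k]\setminus\Lambda$, and they are independent of the exchangeable pair $(\xi,\xi')$.

The pooled vector of the mixed input is
$$\Phi=\sum_aF\Big(\frac{a+\xi'}2\Big)+\sum_{a'}F\Big(\frac{a'+\xi}2\Big)+(P-4C_P)F\Big(\frac{\xi+\xi'}2\Big),$$
where $a$ and $a'$ range over the signal patches of the two samples. Given also $(y,y')$, the three terms have means $e_y$, $e_{y'}$ and $e_0$, where $e_0$ does not depend on the labels. Exchangeability ensures that the first two use the same family of vectors $(e_u)_{u\notin\Lambda}$. With $c_u=2e_u+e_0$, the conditional mean of $\Phi$ is $(c_y+c_{y'})/2$.

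By Jensen's inequality, the loss given $E$ and $\Lambda$ is at least the midpoint loss of the same head on the dataset $\{(c_u,u)\}_{u\notin\Lambda}$. Theorem 3.2 bounds this below by $\log(k-2Q)-r\log2$. The lower bound follows because the loss is nonnegative everywhere.

**Part II.** For $r=1$, the zero network attains the upper bound. For $r\ge2$, take the codewords of Section B.1 in $\mathbb R^{r-1}$. Let $\sigma$ be a continuous ramp equal to $0$ on $(-\infty,\delta_4]$ and to $1$ on $[\delta_1/2,\infty)$, and set
$$F(z)=\sum_{u\in[k]}\sum_{j\in[2]}\sigma(\langle v_{u,j},z\rangle)\,(c_u,1),\qquad w_u=\gamma\,(2c_u,-|c_u|^2),\qquad b_u=0.$$
On a mixed patch, $\sigma(\langle v_{u,j},z\rangle)$ equals $1$ if either original patch is a signal patch for $v_{u,j}$, and it equals $0$ otherwise. The pooled vector is therefore $\kappa\,((c_y+c_{y'})/2,1)$. Here $\kappa=4C_P$ if $y\ne y'$, and $2C_P\le\kappa\le4C_P$ if $y=y'$.

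The logits are those of the distance head at scale $\kappa\gamma$. By Section B.1, the limiting loss is at most
$$(\log k-(r-1)\log2)_++\log6\le(\log k-r\log2)_++\log12.$$

For ERM, take $F(z)=\frac1{2C_P}\sum_{u,j}u\,\sigma(\langle v_{u,j},z\rangle)$. The pooled value on class $y$ is exactly $y$, so the distance head with $c_u=u$ sends the loss to zero. $\square$

## C Proofs of Auxiliary Results

### C.1 Proof of Proposition 3.3

Fix an integer $b\ge\max(2,(\log6)/\epsilon)$, and take $m=2^{b-1}$ points of an acute set in $\mathbb R^b$. By (B.1), there is a $\gamma$ depending only on $b$ such that the distance head on these points gives each endpoint of every midpoint probability at least $1/3$.

Let $n=\lfloor r/b\rfloor$. Form all $m^n$ concatenations of $n$ such points, padded with zeros to length $r$. Assign them to the classes, using each at most $\lceil k/m^n\rceil$ times, and take the distance head at scale $\gamma$. Its logits on mixed points have magnitude $O_b(r)$.

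The softmax over all concatenations factors across blocks. Discarding unused words can only lower the loss, and repetitions multiply the denominator by at most $\lceil k/m^n\rceil$. Hence
$$J_{MM}\le\log\lceil k/m^n\rceil+n\log3\le\big(\log k-n(b-1)\log2\big)_++\log2+n\log3.$$
Since $n\le r/b$ and $n(b-1)\ge r-b-r/b$, this is at most
$$(\log k-r\log2)_++\frac rb\log6+(b+1)\log2,$$
which gives the result by the choice of $b$. $\square$
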